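# DOES THE HORIZON MATTER? A UNIFORM WIDE LIMIT AND AN EXACT RATE CRITERION FOR SPIKING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a spiking network grow wider as it runs longer in order to be described by its kernel? And when, exactly, does that kernel ignore spike timing? Anonymous (2026) derived the kernel of hard leaky integrate-and-fire (LIF) networks for Gaussian weights and a fixed horizon, without a convergence rate, and gave sufficient conditions for rate computation. We prove that, for leaky neurons, well-conditioned filters and noisy inputs, the limit holds uniformly over all horizons and for every weight law of finite variance. With Gaussian weights and jointly noisy inputs, the error at width $n$ has the optimal order $n^{-1/2}$, with a constant independent of the horizon. Neither leak nor noise can be dropped. We then give a necessary and sufficient condition for rate computation, valid at every depth and for all neuron parameters. Finally, temporal leakage $\varepsilon$ changes a depth-$L$ rate kernel by at most order $\varepsilon^{2^{1-L}}$, up to a logarithm and uniformly in the horizon. This exponent is optimal.

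## 1 INTRODUCTION

A wide random spiking network passes one object from layer to layer: the second moment of its spike trains. Anonymous (2026), which we call the source paper, shows in its Theorem 3.2 that this moment obeys a deterministic recursion at infinite width. That theorem fixes the number $T$ of time steps, takes Gaussian weights, assumes that threshold boundaries have probability zero, and gives no rate. Growing horizons and non-Gaussian weights are left as open problems.

Long horizons raise two difficulties. A population of $n$ neurons has a second moment of rank at most $n$, so for $T>n$ the drive it produces is singular with respect to a full-rank limit. Moreover, through the reset, one misplaced spike can alter all later ones. The source paper controls threshold crossings by a union over as many as $T2^{T-1}$ hyperplanes per input.

The question that motivates the kernel is also only partly answered there. Filters that remove all nonconstant modes force rate computation, and one construction near the memoryless neuron shows that timing can matter. Networks between these cases are not classified.

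We address both gaps. *Our contributions are as follows:*

i. We prove the wide limit uniformly in the horizon and for general weights, with the optimal rate for Gaussian weights (Theorem 3.1).

ii. We characterize rate computation exactly, and show that one spike-shuffling test decides it (Theorem 3.3).

iii. We find the optimal exponent of approximate rate collapse at every depth, with a horizon-free constant (Theorem 3.4).

iv. We show that the uniform limit fails without noise and fails without leak (Section 4).

## 2 Related Work

**Wide-network limits.** The Gaussian-process limit of deep networks (Lee et al., 2018) extends to discontinuous nonlinearities in computations of fixed size (Yang, 2019). For general weights, Celli (2026) proves $n^{-1/2}$ rates with Lipschitz activations and constants that grow with the number of evaluation points. Chernozhukov et al. (2026) give sharp high-dimensional Gaussian approximations over rectangles. A late spike, however, is a union of exponentially many rectangles, so these results do not yield horizon-free bounds.

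**Spiking networks and rate networks.** Conversion reproduces analog activations by spike counts (Rueckauer et al., 2017). Oh & Lee (2026) show that, under a contraction condition, an LIF network tracks a rate network within a band set by the leak and by the motion of the input. Araya et al. (2025) bound the noise sensitivity of random spiking classifiers. The closest work is the source paper, whose model, recursion, rate quotient and projected surrogate we adopt.

**Loss of memory.** Noisy spiking neurons have been studied as chains with infinite memory (Cessac, 2011; Galves & Löcherbach, 2013). Our restart argument adapts the regeneration method of Comets et al. (2002). Here the neurons are deterministic, so we must also prove that each layer passes enough noise to the next. For that we use the classical device of conditioning on alternate sites (cf. Dobrushin & Tirozzi, 1977).

**Threshold kernels.** The square-root singularity of the threshold kernel is known from Cho & Saul (2009). It is the mechanism behind our depth exponent.

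## 3 From a Uniform Limit to an Exact Rate Criterion

We first show that the kernel describes finite networks at every horizon (Section 3.2). We then determine when it depends only on rates, exactly (Section 3.3) or approximately (Section 3.4). Full proofs are in Appendix A.

### 3.1 Setup: layers, the recursion and the rate quotient

There are $M$ inputs, $T$ time steps and $L$ hidden layers. A *coordinate* is a pair $(a,t)$ of an input and a time. Neuron $\nu$ of layer $\ell$ emits $S_\nu^\ell\in\{0,1\}^{MT}$. A filter $A_\ell\in\mathbb R^{T\times T}$ acts on each input block, and the next drives are

$$H_\nu^{\ell+1}=b_{\ell+1}+\sum_{\nu'=1}^{n_\ell}\Big(\frac{\mu_{\ell+1}}{n_\ell}+\frac{\sigma_{\ell+1}}{\sqrt{n_\ell}}G^{\ell+1}_{\nu\nu'}\Big)A_\ell S_{\nu'}^\ell .$$

Here $\sigma_{\ell+1}>0$ and the biases are deterministic. The $G^\ell_{\nu\nu'}$ are independent of the input layer and are iid copies of a variable $G$ with mean zero and variance one. On each input, the neuron maps a drive $h$ to $s=\Psi(h)$ by

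$$u_t=\lambda u_{t-1}+h_t-\rho s_{t-1},\qquad s_t=\mathbf 1\{u_t\ge\vartheta\},$$

where $\lambda\in[0,1]$, $\rho\ge0$, $s_0=0$ and $u_0$ is fixed. These parameters may vary between layers.

The empirical descriptor is $Q_n^\ell=n_\ell^{-1}\sum_\nu S_\nu^\ell(S_\nu^\ell)^\top$. Its diagonal is the mean path $m_n^\ell$. Starting from the second moment $Q^0$ of a law on $\{0,1\}^{MT}$, the limiting recursion is

$$\Xi^\ell\sim\mathcal N(\mu_{\ell+1}m^\ell,\sigma_{\ell+1}^2Q^\ell),\quad S^{\ell+1}=\Psi(b_{\ell+1}+A_\ell\Xi^\ell),\quad Q^{\ell+1}=\mathbb E\,S^{\ell+1}(S^{\ell+1})^\top, \tag{1}$$

where $m^\ell=\operatorname{diag}Q^\ell$. A readout $w\in\mathbb R^T$ gives the kernel $K(a,a')=w^\top Q^L_{aa'}w$. The *rate readout* is $w=\mathbf 1/T$, and $R(s)=\mathbf 1^\top s/T$ is the firing rate.

Let $P_0=\mathbf 1\mathbf 1^\top/T$ and $P_\perp=I-P_0$, acting blockwise. The *rate quotient* of a descriptor is $(P_0m,P_0QP_0)$. The subscript "dc" marks the surrogate recursion in which each $A_\ell$ is replaced by $A_\ell P_0$.

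Write $n=\min_{0\le\ell\le L}n_\ell\ge2$, let $\|A\|_{\rm row}=\max_t\sum_q|A_{tq}|$, and put

$$e_{\ell,p}=\max_{i,j}\big\|Q_n^\ell(i,j)-Q^\ell(i,j)\big\|_{L^p}.$$

Fix $\gamma\in(0,1/2]$. Unless stated otherwise, constants $C,c>0$ depend only on $\gamma$, $L$, the scalar parameters of the layers and the law of $G$. **They do not depend on $T$, $M$ or the widths.**

### 3.2 The wide limit at every horizon

**Assumption 1 (Leak and noise).** Every layer satisfies $\lambda<1$, $\|b\|_\infty\le1/\gamma$, $\|A\|_{\rm row}\le1/\gamma$ and $AA^\top\succeq\gamma I$. Every input satisfies $Q^0_{aa}\succeq\gamma I$.

The identity and decaying causal exponential filters qualify. So do Bernoulli codes with probabilities bounded away from $0$ and $1$, and arbitrary codes whose bits are flipped independently with a fixed probability in $(0,1)$. No stationarity or decay of correlations is required.

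**Theorem 3.1 (Horizon-uniform wide limit).** *Suppose Assumption 1 holds, and let $1\le\ell\le L$.*

*(a) Along any sequence of networks with $n\to\infty$ and $e_{0,1}\to0$, we have $e_{\ell,1}\to0$, however fast $T$ and $M$ grow. Any fixed number of neurons, observed at a bounded number of coordinates, approach independent copies of $S^\ell$ in total variation.*

*(b) Suppose also that $Q^0$ restricted to any two distinct inputs is at least $\gamma I_{2T}$. For Gaussian weights and every $p\ge1$,*

$$e_{\ell,p}\le C\big(e_{0,p}+\sqrt{p/n}\big). \tag{2}$$

*If $G$ only has a finite exponential moment, (2) holds with $C(\log n)^5/\sqrt n$ added.*

*(c) The order in (2) is optimal: $e_{\ell,2}\ge c/\sqrt{n_\ell}$.*

The codes above satisfy the condition in (b) when their noise is independent between inputs. For iid input neurons, $e_{0,p}\le C\sqrt{p/n}$. Taking $p=2\log(3MT)$ in (2) then controls all entries at once:

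$$\mathbb E\max_{i,j}|Q_n^\ell(i,j)-Q^\ell(i,j)|\le C\sqrt{\log(3MT)/n}.$$

The conditional covariance of a Gaussian readout is within $\|w\|_1^2e_{L,p}$ of $K$ in $L^p$. For rate and last-time readouts, its error is therefore $O(n^{-1/2})$ with no dependence on $T$.

The proof has three steps. First, every layer inherits a lower bound $Q^\ell_{aa}\succeq cI$, so every limiting drive contains white noise. Second, this noise allows a spike to be read off a recent window whose length has exponential tails. Third, we compare the finite and limiting drives on such windows only.

At a fixed horizon with iid inputs, a rate holds with no nondegeneracy assumption.

**Proposition 3.2 (No boundary assumption).** *Fix $M$, $T$, the input law and arbitrary filters, biases and neuron parameters. With Gaussian weights and iid input neurons, $e_{\ell,1}=O(n^{-1/2})$, where the constant depends on the fixed data.*

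This is a quantitative form of the rank-stability argument of Yang (2019). It shows that (1) remains the true limit when the drive is supported on a threshold boundary.

### 3.3 When the network computes with rates: an exact criterion

In this section the biases do not depend on the input, and Assumption 1 is not imposed. Put $F_\ell(h)=\Psi(b_{\ell+1}+A_\ell h)$. For an affine subspace $V\subseteq\mathbb R^T\times\mathbb R^T$, let $\Gamma_\ell(V)$ be the linear span of those values of $(F_\ell(h),F_\ell(h'))$ that are taken on a set of positive measure in $V$. Define

$$V_0=\{(h,h'):\mathbf 1^\top h=\mathbf 1^\top h'\},\qquad V_{\ell+1}=\Gamma_\ell(V_\ell).$$

Each step tests finitely many polyhedra for nonempty interior in $V_\ell$. It involves neither $\mu$ nor $\sigma$.

Let $S$ be uniform on $\{0,1\}^T$, and let $\pi$ be an independent uniform permutation of time. The two-input populations $(S,S)$ and $(S,\pi S)$ have the same joint count law and the same path law on each input. Call a descriptor *regular* if every block $Q_{aa}$ is positive definite.

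**Theorem 3.3 (Exact rate criterion).** *For any depth, filters, neuron parameters and readout, the following are equivalent.*

*(i) For every $M$, regular input descriptors with the same rate quotient give the same kernel $K$.*

*(ii) The populations $(S,S)$ and $(S,\pi S)$ give the same kernel.*

*(iii) $w^\top h=w^\top h'$ for all $(h,h')\in V_L$.*

*If all filters are entrywise nonnegative with no zero row or column, and $w$ is entrywise positive, these conditions hold if and only if $A_0P_\perp=0$. If all filters are invertible and $w$ has two nonzero entries, they fail.*

For such nonnegative filters, the sufficient condition in Theorem 3.3 of the source paper is thus also necessary, and only the first layer counts. No later averaging can erase timing that the first filter lets through.

A causal filter with a nonzero instantaneous coefficient is invertible. With such filters and $T\ge2$, the rate readout depends on timing at every depth and every LIF parameter setting. Our witness uses a cross-input kernel entry, whereas the four-bin witness of the source paper uses a single input.

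### 3.4 Approximate collapse: the sharp exponent

Theorem 3.4 of the source paper bounds the one-layer error by order $\mathcal E^{1/3}$, where $\mathcal E=\mathbb E\|A_0P_\perp\Xi^0\|_2^2$ is the leakage energy. For leakage of size $\varepsilon$ this is $\varepsilon^{2/3}$. Its constant is generically exponential in $T$, and no rate is given at greater depth.

**Theorem 3.4 (Sharp collapse).** *Allow any $\lambda\in[0,1]$ and use the rate readout. Suppose that $\|b_\ell\|_\infty\le1/\gamma$, that every row of every filter sums to at least $\gamma$, and that every input has mean firing rate at least $\gamma$. Let $0<\varepsilon\le1$.*

*(a) If $\|A_\ell P_\perp\|_{\rm row}\le\varepsilon$ for all $\ell$, then*

$$\max_{a,a'}|K(a,a')-K_{\rm dc}(a,a')|\le C\,\varepsilon^{2^{1-L}}\log\big(2+\min\{T,1/\varepsilon\}\big).$$

*(b) Every entry of $Q^1-Q^1_{\rm dc}$ has modulus at most $CT^2\sqrt{\mathcal E\log(2+T)}$.*

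*(c) Take any even $T$, any neuron parameters and input-independent biases. There are filters as in (a), and two admissible populations with equal joint count laws and equal per-bin rates, whose kernels differ by at least $c_T\,\varepsilon^{2^{1-L}}$. Here $c_T>0$ may depend on $T$ but not on $\varepsilon$.*

By (c), no function of the rate quotient achieves a better exponent than the surrogate. The proof of (a) uses monotonicity of the spike count in place of a union over threshold boundaries.

## 4 Counterexamples

Both examples take $L=M=1$, $\mu=u_0=0$, $b=0$, $\sigma=1$, Gaussian weights, iid input neurons and both widths equal to $n$. In particular $e_{0,1}\to0$. Each satisfies the boundary-null assumption of the source paper and violates just one part of Assumption 1.

**Noise cannot be dropped.** Let $A=I$ and $(\lambda,\rho,\vartheta)=(0,2,-1)$. An input neuron emits iid fair bits with probability $n^{-2}$, and otherwise fires at every step.

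With probability at least $1-1/n$, all input neurons fire at every step. Each drive is then a standard Gaussian $g$, constant in time. The neuron fires always if $g\ge1$, never if $g<-1$, and exactly at odd times otherwise. For even $T$, it follows that $\mathbb E[m_n^1(T-1)-m_n^1(T)]\to\mathbb P(|g|<1)>2/3$.

The limiting drive is a Gaussian constant plus white noise of variance $1/(4n^2)$. Given the constant, the spikes form a homogeneous two-state Markov chain with positive transition probabilities. Hence $m^1(T-1)-m^1(T)\to0$ as $T\to\infty$ with $n$ fixed. For even $T=T(n)$ growing fast enough, $\liminf e_{1,1}\ge1/3$.

**Leak cannot be dropped.** Let $(\lambda,\rho,\vartheta)=(1,0,1)$, $A=\operatorname{diag}((-1)^t)$ and $T=2n^2$. With probability $1-1/T$, let $X$ be uniform among paths with $T/2$ spikes. Otherwise let it be all zeros or all ones, with equal probability. Distinct bits have covariance

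$$-\frac{1-1/T}{4(T-1)}+\frac1{4T}=0.$$

The input $S^0$ is $X$ with its odd bits flipped, so $Q^0=(I+\mathbf 1\mathbf 1^\top)/4$.

We have $\sum_t(-1)^tS^0_t=\sum_tX_t-T/2$. With probability at least $1-n/T$, this vanishes for all input neurons. Then every $u_T$ is zero and $m_n^1(T)=0$. In the limiting recursion $u_T\sim\mathcal N(0,T/4)$, so $m^1(T)\to1/2$. Thus $\liminf e_{1,1}\ge1/2$.

## 5 Conclusion

Under Assumption 1, the width needed to approximate a kernel entry does not depend on how long the network runs. One shuffling test decides whether the kernel depends on timing, and the worst-case cost of ignoring small leakage has exponent $2^{1-L}$. Our constants depend on depth, and we do not claim that the logarithmic factors are necessary. Recurrent weights and trained networks are not treated.

## A PROOFS

Section A.1 proves the wide limit, Section A.2 the exact criterion, and Section A.3 the collapse bounds.

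Let $L_\lambda$ be the lower-triangular matrix with entries $\lambda^{t-q}$ for $q\le t$, where $0^0=1$. The *free potential* of a drive $h$ is $y_t=\lambda^tu_0+(L_\lambda h)_t$. Unrolling the neuron gives

$$s_t=\mathbf 1\{y_t-\vartheta\ge r_t\},\qquad r_t=\rho\sum_{q<t}\lambda^{t-1-q}s_q,\qquad r_{t+1}=\lambda r_t+\rho s_t, \tag{3}$$

and $u_t=y_t-r_t$. Within one layer we drop layer indices, put $\Lambda=L_\lambda A$, and write $y^\circ$ for the free potential of the bias.

### A.1 Wide-Limit Proofs

Assumption 1 is in force until Section A.1.5. It gives $0\le r_t\le\bar r:=\rho/(1-\lambda)$ and $\|\Lambda\|_{\rm row}\le C$. Since $\|L_\lambda^{-1}\|_{\rm op}\le2$, it also gives $\Lambda\Lambda^\top\succeq\gamma I/4$. The limiting free potential $Y=y^\circ+\Lambda\Xi^\ell$ has coordinates with bounded second moments, because the entries of $Q^\ell$ lie in $[0,1]$.

#### A.1.1 Noise passes through a hard layer

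**Lemma A.1.** *If $Q^\ell\succeq\kappa I$ on some set of inputs, then $\operatorname{Cov}(S^{\ell+1})\succeq\kappa'I$ on that set. Here $\kappa'>0$ depends only on $\kappa>0$ and the fixed parameters.*

*Proof.* On these inputs write the drive as $X+\tau\xi$, where $\tau^2=\sigma^2\gamma\kappa$ and $\xi$ is a standard Gaussian vector independent of $X$. Let $F(u)=\lambda u-\rho\mathbf 1\{u\ge\vartheta\}$. Given $X$, the membrane potentials on different inputs are independent Markov chains, with $u_{t+1}=F(u_t)+X_{t+1}+\tau\xi_{t+1}$ for $t\ge1$.

Let $\mathcal G$ be generated by $X$ and all potentials at times of one parity. Given $\mathcal G$, the remaining potentials are independent. Each such $u_t$ has density proportional to

$$\exp\Big(-\frac{(u-x_1)^2+(F(u)-x_2)^2}{2\tau^2}\Big),$$

where $x_1=u_t-\tau\xi_t$ and $x_2=F(u_t)+\tau\xi_{t+1}$. Both are $\mathcal G$-measurable by the recursion. The second square is absent when $t=T$.

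The variables $x_1,x_2$ have bounded second moments. With probability at least $1/2$ they therefore lie in a fixed compact set. The variance of $\mathbf 1\{u\ge\vartheta\}$ under the displayed density is a positive continuous function of $(x_1,x_2)$. Hence $\mathbb E\operatorname{Var}(S_i^{\ell+1}\mid\mathcal G)\ge c$ at every remaining coordinate $i$. For any vector $v$,

$$\operatorname{Var}(v^\top S^{\ell+1})\ge\mathbb E\operatorname{Var}(v^\top S^{\ell+1}\mid\mathcal G)\ge c\sum_{i\text{ remaining}}v_i^2 .$$

Average over the two parities. ∎

By induction, there is a constant $\tau>0$ such that, in every layer, $\operatorname{Cov}Y\succeq\tau^2I$ on each input. Under the condition of Theorem 3.1(b), this holds on each pair of inputs.

#### A.1.2 A spike is determined by a short window

An *attempt* starts at some time with the interval $\mathcal I=[0,\bar r]$. At each time $q$ it *fails* if $y_q-\vartheta\in\mathcal I$. Otherwise it outputs $s=1$ or $s=0$, according as $y_q-\vartheta$ lies above or below $\mathcal I$, and replaces $\mathcal I$ by $\lambda\mathcal I+\rho s$. By (3), the true reset stays in $\mathcal I$, so every output is the true spike value.

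Call $(a,t)$ *$k$-certified* if $k\ge t$, or if some attempt started in $[t-k+1,t]$ survives through time $t$. This event increases with $k$. Both the event and the value of the spike on it depend only on the window

$$\{(a,q):\max(1,t-k+1)\le q\le t\}.$$

For $k<t$, the *restart procedure* begins an attempt at $t-k+1$, and a new attempt at the step after each failure. Unless it has a failure at time $t$, the coordinate is $k$-certified.

**Lemma A.2.** *If the free potential on the window is Gaussian with covariance at least $\tau^2I$, the restart procedure has a failure at time $t$ with probability at most $Ce^{-ck}$. The constants depend only on $\tau,\lambda,\rho$.*

*Proof.* Given the earlier coordinates in the window, each coordinate is Gaussian with variance at least $\tau^2$. After $j$ successful steps, an attempt has an interval of length $\bar r\lambda^j$. Its conditional probability of failing at the next step is therefore at most

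$$f_j=\mathbb P\big(|\mathcal N(0,\tau^2)|\le\bar r\lambda^j/2\big).$$

We have $f_j<1$ and $f_j\le C\lambda^j$, so $\prod_{j\ge0}(1-f_j)>0$.

Let $N$ be the duration of an attempt, including its failing step. Conditionally on the past at its start, for $z>1$,

$$\mathbb E[z^N;\text{ it fails by time }t]\le1-\prod_j(1-f_j)+\sum_j(z^{j+1}-1)f_j=:\beta .$$

For $z$ close enough to $1$, we have $\beta<1$. If the $i$th failure occurs at time $t$, the first $i$ durations sum to $k$. This has probability at most $z^{-k}\beta^i$. Sum over $i\ge1$. ∎

Fix a set $O$ of boundedly many coordinates. Let $E$ be the set of free potentials that spike at all of them. Let $\mathcal D_k$ be the set on which all of them are $k$-certified, and let $J_k$ be the union of their windows. Put $\mathcal D_0=J_0=\emptyset$. Lemma A.2 gives

$$\mathbb P(Y\notin\mathcal D_k)\le Ce^{-ck}. \tag{4}$$

#### A.1.3 Comparison on windows

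Write $\hat{\mathbb P}$ for probability conditional on layer $\ell$. Under it, the neurons of layer $\ell+1$ are iid, with free potential distributed as

$$\hat Y=y^\circ+\mu\Lambda m_n^\ell+\sigma n_\ell^{-1/2}\sum_\nu G_\nu\Lambda S_\nu^\ell .$$

Let $Y'$ be Gaussian with the same conditional mean and covariance as $\hat Y$. Let $\Delta_k$ be the sum of the absolute differences between the mean entries and the covariance entries of $Y'$ and $Y$ on $J_k$. These differences are entries of $\mu\Lambda(m_n^\ell-m^\ell)$ and $\sigma^2\Lambda(Q_n^\ell-Q^\ell)\Lambda^\top$. Minkowski's inequality gives

$$\|\Delta_k\|_{L^p}\le Ck^2e_{\ell,p}. \tag{5}$$

For $O=\{i,j\}$, Hoeffding's inequality gives

$$\big\|Q_n^{\ell+1}(i,j)-\hat{\mathbb P}(\hat Y\in E)\big\|_{L^p}\le C\sqrt{p/n}. \tag{6}$$

**Lemma A.3.** *Let $P,P'$ be Gaussian laws in any dimension, and let $P$ have covariance at least $\tau^2I$. Let $\Delta$ be the sum of the absolute differences of their mean and covariance entries. If $\Delta\le\tau^2/2$, then every Borel set $B$ satisfies*

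$$|P'(B)-P(B)|\le C_\tau\Delta\sqrt{P(B)}.$$

*Proof.* After an affine change of variables, $P=\mathcal N(0,I)$ and $P'=\mathcal N(v,I+\operatorname{diag}(d_i))$. Here $\|v\|_2\le\Delta/\tau$ and $\sum_id_i^2\le\Delta^2/\tau^4\le1/4$. Direct integration gives

$$\int\Big(\frac{dP'}{dP}-1\Big)^2dP=\prod_i(1-d_i^2)^{-1/2}e^{v_i^2/(1-d_i)}-1\le C_\tau^2\Delta^2 .$$

Apply Cauchy–Schwarz. ∎

**Lemma A.4.** *Assume the condition of Theorem 3.1(b), and let $|O|\le2$. For a sufficiently small constant $c_1>0$, put $\Theta=\sum_{k\ge1}e^{-c_1k}\Delta_k$. Then*

$$|\hat{\mathbb P}(Y'\in E)-\mathbb P(Y\in E)|\le C\Theta .$$

*If $G$ has a finite exponential moment, then also*

$$|\hat{\mathbb P}(\hat Y\in E)-\hat{\mathbb P}(Y'\in E)|\le C\Theta+C(\log n)^5/\sqrt n .$$

*Proof.* The sequence $\Delta_k$ is nondecreasing and $\Delta_0=0$. Let $k_*=\sup\{k:\Delta_k\le\tau^2/2\}$. If $k_*$ is finite, then $\Delta_{k_*+1}>\tau^2/2$. So in all cases

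$$e^{-c_1k_*}\le C\Theta. \tag{7}$$

*Gaussian comparison.* For $1\le k\le k_*$, the set $E\cap(\mathcal D_k\setminus\mathcal D_{k-1})$ depends only on $J_k$. By (4) and Lemma A.3, its probabilities under $Y$ and $Y'$ differ by at most $Ce^{-c_1k}\Delta_k$. These terms sum to at most $C\Theta$.

If $k_*=\infty$, these sets exhaust $E$. Otherwise the rest of $E$ lies in $\mathcal D_{k_*}^c$, which depends only on $J_{k_*}$. By (4) and Lemma A.3, this set has probability at most $Ce^{-c_1k_*}$ under both laws. Now (7) gives the first claim.

*General weights.* We use the following theorem (Zaitsev, 2002, Section 3, inequality (3.3)). Suppose independent centered vectors $\xi_\nu\in\mathbb R^d$ satisfy

$$\big|\mathbb E\langle\xi_\nu,v\rangle^2\langle\xi_\nu,u\rangle^{j-2}\big|\le\tfrac12\,j!\,(B\|u\|_2)^{j-2}\,\mathbb E\langle\xi_\nu,v\rangle^2$$

for all $u,v$ and all $j\ge3$. Then, for each $\eta>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance between them exceeds $\eta$ with probability at most $Cd^2\exp(-\eta/(Cd^2B))$. The constant is absolute.

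Take $k=\min\{k_*,\lceil c_1^{-1}\log n\rceil\}$. If $k=0$, the claim follows from (7). Otherwise, the summands of $\hat Y$ on $J_k$ have the form $G_\nu v_\nu$ with $\|v_\nu\|_2\le C\sqrt{k/n}$. The exponential moment gives $|\mathbb EG^j|\le\frac12j!\,C^{j-2}$, so the theorem applies with $d\le2k$ and $B=C\sqrt{k/n}$. We can therefore couple $\hat Y$ and $Y'$ so that, with probability at least $1-C/n$, they differ on $J_k$ by at most

$$\eta=C(\log n)^{7/2}/\sqrt n .$$

On $J_k$, the covariance of $Y'$ is at least $\tau^2I/2$. For each $(a,t)\in O$, run the restart procedure on $Y'$, or run the neuron itself if $k\ge t$. Each step compares one coordinate with at most two numbers fixed by earlier steps. By the conditional variance bound, some comparison has margin at most $\eta$ with probability at most $Ck\eta$.

Outside these exceptional events, $\hat Y$ produces the same comparisons. The two spikes then agree, unless the procedure has a failure at time $t$. By Lemma A.2, the total error is at most $C(1/n+k\eta+e^{-c_1k})$. Finally, $e^{-c_1k}\le1/n+C\Theta$ by (7). ∎

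#### A.1.4 Proof of Theorem 3.1

*Part (a).* We claim that for each $\epsilon>0$ there are $k$, $\delta>0$ and $n_*$ such that

$$n_\ell\ge n_*\ \text{ and }\ \Delta_k\le\delta\quad\Longrightarrow\quad|\hat{\mathbb P}(\hat Y\in E)-\mathbb P(Y\in E)|\le\epsilon .$$

The claim is uniform over networks satisfying Assumption 1, realizations of layer $\ell$, and sets $O$ of a given size.

Choose $k$ so that the bound in (4) is at most $\epsilon/2$. If the claim failed, there would be counterexamples with $n_\ell\to\infty$ and $\Delta_k\to0$. Up to relabeling coordinates, there are finitely many possibilities for the subsets $\mathcal D_k$ and $E\cap\mathcal D_k$ of $\mathbb R^{J_k}$. Indeed, they depend only on how the windows overlap and on which windows reach time $1$. Pass to a subsequence on which these sets are fixed and the mean and covariance of $Y$ on $J_k$ converge.

The entries of $\Lambda S_\nu^\ell$ are bounded. By the Lindeberg theorem, $\hat Y$ and $Y$ have the same Gaussian weak limit on $J_k$. Its coordinates have variance at least $\tau^2$. The boundaries of both sets lie in finitely many hyperplanes of the form $\{y_i=\text{const}\}$, so they are null. The difference in the claim therefore has upper limit at most $\epsilon/2$, a contradiction.

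If $e_{\ell,1}\to0$, then $\mathbb P(\Delta_k>\delta)\to0$ by (5), uniformly in $O$. The claim and (6) give $e_{\ell+1,1}\to0$, and we conclude by induction. By inclusion–exclusion, the claim also controls the conditional probability of every spike pattern on $O$. Conditional independence of the neurons gives the assertion about total variation.

*Part (b).* By (5), $\|\Theta\|_{L^p}\le Ce_{\ell,p}\sum_kk^2e^{-c_1k}\le Ce_{\ell,p}$. For Gaussian weights, $\hat Y$ and $Y'$ have the same conditional law. Lemma A.4 and (6) then give

$$e_{\ell+1,p}\le C\big(e_{\ell,p}+\sqrt{p/n}\big).$$

For weights with an exponential moment, Lemma A.4 adds $C(\log n)^5/\sqrt n$. Iterate over the layers.

*Part (c).* Fix a coordinate $i$. Given layer $\ell-1$, the variable $n_\ell m_n^\ell(i)$ is binomial with some success probability $P$. Jensen's inequality gives $\mathbb E|P-m^\ell(i)|\le e_{\ell,2}$. Lemma A.1 gives $m^\ell(i)(1-m^\ell(i))\ge\kappa'$. Hence

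$$e_{\ell,2}^2\ge\mathbb E[P(1-P)]/n_\ell\ge(\kappa'-e_{\ell,2})/n_\ell .$$

So either $e_{\ell,2}\ge\kappa'/2$ or $e_{\ell,2}^2\ge\kappa'/(2n_\ell)$. ∎

#### A.1.5 Proof of Proposition 3.2

Let $U_\ell$ be the span of the support of $S^\ell$. It equals the range of $Q^\ell$ and contains $m^\ell$. Thus $\Xi^\ell$ is a nondegenerate Gaussian on $U_\ell$.

We prove by induction that $e_{\ell,1}=O(n^{-1/2})$, and that all paths of layer $\ell$ lie in $U_\ell$ with probability $1-O(n^{-1/2})$. Both statements hold for $\ell=0$.

By the induction hypothesis and Markov's inequality, with probability $1-O(n^{-1/2})$ all paths lie in $U_\ell$ and $\|Q_n^\ell-Q^\ell\|$ is below a prescribed small constant. On this event, apply Lemma A.3 within $U_\ell$ to the law of $\Xi^\ell$ and to $\mathcal N(\mu m_n^\ell,\sigma^2Q_n^\ell)$. Each next-layer pattern probability changes by $O(\|Q_n^\ell-Q^\ell\|)$, and patterns of limiting probability zero still have probability zero. Together with (6), this proves both statements for $\ell+1$. ∎

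### A.2 Proof of the Exact Rate Criterion

As in Section A.1.5, $\Xi^\ell$ is a nondegenerate Gaussian on the span of the support of $S^\ell$. For two inputs, this span therefore evolves by $\Gamma_\ell$.

#### A.2.1 The shuffling test

**(i) implies (ii).** The two populations are regular and have the same rate quotient.

**(ii) is equivalent to (iii).** The support of $(S,\pi S)$ lies in $V_0$. It contains every pair of standard basis vectors, so it spans $V_0$. The support of the resulting output pair $(S_1^L,S_2^L)$ therefore spans $V_L$.

For $(S,S)$, all four kernel entries equal one number $K_0$. For $(S,\pi S)$, both diagonal entries also equal $K_0$, and

$$2\big(K_0-K(1,2)\big)=\mathbb E\big(w^\top S_1^L-w^\top S_2^L\big)^2. \tag{8}$$

The right side vanishes exactly when (iii) holds.

#### A.2.2 One test controls all regular populations

**Lemma A.5.** *Let $W\subseteq V$ be affine subspaces of $\mathbb R^T\times\mathbb R^T$ with the same projection onto each factor. Then $\Gamma_\ell(W)\subseteq\Gamma_\ell(V)$, and these spaces again have the same projections.*

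*Proof.* Call the projections $E_1,E_2$. By (3), the restriction of $F_\ell$ to $E_j$ is locally constant outside finitely many proper affine subspaces of $E_j$. Almost every point of $W$ projects outside these exceptional sets. The output pair is constant near such a point in $E_1\times E_2$, and hence near it in $V$. This proves the inclusion.

For both $W$ and $V$, the $j$th projection of the new span is spanned by the values that $F_\ell$ takes on sets of positive measure in $E_j$. ∎

**(iii) implies (i).** Take two regular descriptors with the same rate quotient, and let $\Xi,\tilde\Xi$ be their input fields. The Gaussian vectors $P_0\Xi$ and $P_0\tilde\Xi$ have the same law. Sample this vector once, and then sample the two fields conditionally independently. They are jointly Gaussian, and $P_0\Xi=P_0\tilde\Xi$. Continue (1) on these $2M$ inputs. Its two halves reproduce the original recursions.

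For each $a$, the support of $(\Xi_a,\tilde\Xi_a)$ is an affine subspace of $V_0$. By regularity, both of its projections are $\mathbb R^T$, as are those of $V_0$. Repeated use of Lemma A.5 gives $(S_a^L,\tilde S_a^L)\in V_L$ almost surely. By (iii), $w^\top S_a^L=w^\top\tilde S_a^L$ for every $a$, so the kernels agree.

#### A.2.3 Nonnegative and invertible filters

We use one observation. *If $(h,h')\in V_\ell$ and $\Lambda h,\Lambda h'$ have no zero entries, then*

$$\big(\mathbf 1\{\Lambda h>0\},\mathbf 1\{\Lambda h'>0\}\big)\in V_{\ell+1}. \tag{9}$$

Indeed, near a large multiple of $(h,h')$, these entries dominate the bias, threshold and reset terms in (3).

**Nonnegative filters.** If $A_0P_\perp=0$, the law of the first drive depends only on the rate quotient, and (i) holds.

Suppose $A_0P_\perp\ne0$. Every $\Lambda$ is nonnegative with no zero row or column. By (9), $(\mathbf 1,\mathbf 1)\in V_\ell$ for all $\ell$. We show that, for $\ell\ge1$, the space $V_\ell$ contains a pair with $s\le s'$ entrywise and $s\ne s'$. Since $w$ is positive, this contradicts (iii).

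In the first layer, $L_\lambda$ is invertible, so some row $v$ of $\Lambda$ has $z=P_\perp v\ne0$. Choose $h$ orthogonal to $v$ but to no row that is not proportional to $v$. The proportional rows are positive multiples of $v$, and $v^\top z>0$. For small $\eta>0$, applying (9) to $(h-\eta z,h+\eta z)\in V_0$ gives the required pair.

Given such a pair in $V_\ell$, we have $\Lambda s\le\Lambda s'$, with strict inequality in some row $t$. Choose $x$ with

$$(\Lambda s)_t<x(\Lambda\mathbf 1)_t<(\Lambda s')_t,$$

avoiding the finitely many values for which $\Lambda(s-x\mathbf 1)$ or $\Lambda(s'-x\mathbf 1)$ has a zero entry. Applying (9) to $(s-x\mathbf 1,s'-x\mathbf 1)$ gives the required pair in $V_{\ell+1}$.

**Invertible filters.** Suppose $V_\ell$ contains a hyperplane $\{z^\top h=z^\top h'\}$ with $z\ne0$, as $V_0$ does. In the coordinates $y=\Lambda h$ and $y'=\Lambda h'$, this hyperplane reads $\zeta^\top y=\zeta^\top y'$, where some $\zeta_t\ne0$.

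Choose all coordinates other than $t$ freely. The constraint then fixes only $y_t-y_t'$, so $y_t$ and $y_t'$ can be given either common sign. By (9), $V_{\ell+1}$ contains all binary pairs that agree at $t$, and hence the hyperplane $\{h_t=h_t'\}$. By induction, $V_L$ contains such a hyperplane. Then (iii) forces $w_q=0$ for all $q\ne t$. ∎

### A.3 Rate-Collapse Proofs

#### A.3.1 Monotonicity of the count

Let $N(y)$ be the number of spikes generated by the free potential $y$. The next proof is the usual argument that a greedy schedule stays ahead.

**Lemma A.6.** *For all $\lambda\in[0,1]$ and $\rho\ge0$,*

$$N(y)\le N(y')+\#\{t:y_t>y_t'\}.$$

*Proof.* Let $t_1<\dots<t_k$ be those spike times of $y$ at which $y_t\le y_t'$. Dropping the other spikes from the reset in (3) gives

$$y'_{t_j}-\vartheta\ge\rho\sum_{i<j}\lambda^{t_j-1-t_i}.$$

We show by induction that $y'$ has a $j$th spike at some time $t_j'\le t_j$. If it has no $j$th spike before $t_j$, its earlier spikes are exactly $t_1',\dots,t_{j-1}'$. Since $t_i'\le t_i$ and $\lambda\le1$, its reset at $t_j$ is at most the displayed sum. So it fires at $t_j$. Thus $N(y')\ge k$. ∎

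#### A.3.2 A horizon-free one-layer bound

Let $\alpha\in(0,\infty)^T$ and $\phi(x)=R(\Psi(b+x\alpha))$. By Lemma A.6, $\phi$ is a nondecreasing step function with values in $\{0,1/T,\dots,1\}$.

**Lemma A.7.** *Let $(U,Z)\in\mathbb R\times\mathbb R^T$ be jointly Gaussian, with $\operatorname{Var}U=\varsigma^2>0$. Suppose $\eta>0$ and $\|Z_t-b_t-\alpha_tU\|_{L^2}\le\eta\varsigma\alpha_t$ for all $t$. Then, with an absolute constant,*

$$\mathbb E|R(\Psi(Z))-\phi(U)|\le C\eta\sqrt{\log(2+\min\{T,1/\eta\})}.$$

*Proof.* We may assume $\eta\le1/2$. First, for a standard Gaussian $g$, any $z\in\mathbb R$ and any $\zeta\ge0$,

$$\mathbb P(|g-z|\le\eta|g|+\zeta)\le4(\eta+\zeta). \tag{10}$$

To see this, let $g_0$ be a point of smallest modulus in the set described. Every point $x$ of that set satisfies $|x-g_0|\le\eta|x-g_0|+2\eta|g_0|+2\zeta$. The set therefore has length at most $8(\eta|g_0|+\zeta)$. On it, the Gaussian density $\varphi$ is at most $\varphi(g_0)$. Now use $\varphi\le1/2$ and $|x|\varphi(x)\le1/2$.

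Put $v=L_\lambda\alpha$. The free potential of $Z$ can be written $y_t^\circ+v_t(U+\varsigma\psi_t)$, where $\|\psi_t\|_{L^2}\le\eta$ by Minkowski's inequality. With $g=(U-\mathbb EU)/\varsigma$, Gaussian regression gives $\psi_t=\beta_tg+\psi_t'$. Here $\psi'$ is Gaussian and independent of $g$, with $|\beta_t|\le\eta$ and $\|\psi_t'\|_{L^2}\le\eta$.

Let $\zeta\ge0$ be any function of $\psi'$. Put $\omega=\varsigma(\eta|g|+\zeta)$, and let $f$ be the fraction of times with $|\psi_t'|>\zeta$. Lemma A.6 gives

$$\phi(U-\omega)-f\le R(\Psi(Z))\le\phi(U+\omega)+f .$$

A jump of $\phi$ at $x$ contributes to $\phi(U+\omega)-\phi(U-\omega)$ only if $|U-x|\le\omega$. The jumps sum to at most one. Applying (10) conditionally on $\psi'$ yields

$$\mathbb E|R(\Psi(Z))-\phi(U)|\le4(\eta+\mathbb E\zeta)+\mathbb Ef .$$

The choice $\zeta=\max_t|\psi_t'|$ gives $f=0$ and $\mathbb E\zeta\le\eta(1+\sqrt{2\log(2T)})$. The choice $\zeta=\eta(1+\sqrt{2\log(1/\eta)})$ gives $\mathbb Ef\le2\eta$. Use the better of the two. ∎

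#### A.3.3 Proof of Theorem 3.4

*Part (a).* Run the full and surrogate recursions jointly, starting from $\bar S^0=S^0$. At each layer, draw $(\Xi,\bar\Xi)$ as in (1) from the joint moments of $(S^\ell,\bar S^\ell)$. Fix one input. Let $R_\ell,\bar R_\ell$ be its two firing rates, and let $U,\bar U$ be the time averages of its two fields. With $\alpha=A\mathbf 1\ge\gamma\mathbf 1$, the drives are

$$Z=b+\alpha U+AP_\perp\Xi,\qquad\bar Z=b+\alpha\bar U .$$

We first bound the surrogate's activity from below. Put $x_0=1+|\vartheta|+\rho+|u_0|$. A neuron fires at every step if all its drives are at least $x_0$, and never fires if all are at most $-x_0$. With $x_*=(x_0+1/\gamma)/\gamma$, it follows that $\phi=1$ on $[x_*,\infty)$ and $\phi=0$ on $(-\infty,-x_*]$.

The variable $\bar U$ has mean of modulus at most $|\mu|$ and standard deviation at least $\sigma\mathbb E\bar R_\ell$. Since $\mathbb E\bar R_0\ge\gamma$ and $\mathbb E\bar R_{\ell+1}\ge\mathbb P(\bar U\ge x_*)$, induction gives, in every layer,

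$$\mathbb E\bar R_\ell\ge c,\qquad\operatorname{Var}\bar U\ge c. \tag{11}$$

Let $\delta_\ell=\mathbb E|R_\ell-\bar R_\ell|$, so that $\delta_0=0$. The second moment of a linear functional of the fields is at most $\mu^2+\sigma^2$ times that of the same functional of the spikes. Therefore

$$\|(AP_\perp\Xi)_t\|_{L^2}\le C\varepsilon,\qquad\|U-\bar U\|_{L^2}\le C\sqrt{\delta_\ell}.$$

By (11), Lemma A.7 applies to $(\bar U,Z)$ with $\eta=C(\varepsilon+\sqrt{\delta_\ell})\ge\varepsilon$. Writing $\mathcal L=\log(2+\min\{T,1/\varepsilon\})\ge1$, we obtain

$$\delta_{\ell+1}\le C\big(\varepsilon+\sqrt{\delta_\ell}\big)\sqrt{\mathcal L}.$$

Induction gives $\delta_\ell\le C\varepsilon^{2^{1-\ell}}\mathcal L$ for $\ell\ge1$. Rates lie in $[0,1]$, so a kernel entry changes by at most the sum of the values of $\delta_L$ for its two inputs.

*Part (b).* In the first layer $U=\bar U$, and $\|Z_t-\bar Z_t\|_{L^2}\le\sqrt{\mathcal E}$. We may assume $\mathcal E>0$. Apply Lemma A.7 to the first $t$ steps, with $\eta=\sqrt{\mathcal E}/(\sigma\gamma^2)$. The expected absolute difference of the two counts up to time $t$ is at most $Ct\sqrt{\mathcal E\log(2+T)}$.

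Distinct paths have distinct counts up to some time. Summing over $t$ therefore bounds the probability that the two paths differ. Each entry of $Q^1$ involves at most two inputs, which proves (b).

*Part (c).* Let $z$ equal $+1$ on the first half of the horizon and $-1$ on the second. Put

$$v=(\mathbf 1+\varepsilon z)/T,\qquad A_0=\mathbf 1v^\top,\qquad A_\ell=P_0\quad(\ell\ge1).$$

All row sums equal one, and $\|A_0P_\perp\|_{\rm row}=\varepsilon$. Let $S$ be the indicator of the first half or of the second half, with equal probability. The populations $(S,S)$ and $(S,\mathbf 1-S)$ have all counts equal to $T/2$ and all per-bin rates equal to $1/2$.

Consider the second population. Put $(X_0,X_0')=(v^\top S,v^\top(\mathbf 1-S))$. For $\ell\ge1$, let $X_\ell,X_\ell'$ be the two firing rates. Then

$$(X_{\ell+1},X'_{\ell+1})=(\phi(U),\phi(U')),$$

where $\alpha=\mathbf 1$ and $(U,U')$ is Gaussian. Its mean is $\mu\mathbb E(X_\ell,X_\ell')$, and its covariance is $\sigma^2$ times the second moment of $(X_\ell,X_\ell')$. By induction, each pair $(X_\ell,X_\ell')$ is exchangeable and lies in $[0,1]^2$. The argument for (11) gives $\mathbb EX_\ell\ge c$.

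Put $d_\ell=\|X_\ell-X_\ell'\|_{L^2}\le1$, so that $d_0=\varepsilon$. By exchangeability, $U_+=(U+U')/2$ and $U_-=(U-U')/2$ are independent. The density of $U_+$ is bounded below on $[-x_*-1,x_*+1]$. The variable $U_-$ is centered, with standard deviation $\sigma d_\ell/2$. The function $\phi$ has a jump of size at least $1/T$ at some $x\in[-x_*,x_*]$. Hence

$$d_{\ell+1}^2\ge T^{-2}\,\mathbb P\big(|U_+-x|<|U_-|\big)\ge cT^{-2}d_\ell .$$

Iteration gives $d_L^2\ge2c_T\,\varepsilon^{2^{1-L}}$. As in (8), the cross-input kernel entries of the two populations differ by $d_L^2/2$. ∎
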